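\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newtheorem{newassumption}{Assumption}
\renewcommand{\thenewassumption}{B.\arabic{newassumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE Stable Manifolds for Distributed Gradient Flow:\\ A Short Proof from Two Quadratic Forms}
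\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swenson, Murray, Poor, and Kar established a stable-manifold theorem for distributed gradient flow (DGF) near a nondegenerate saddle point. This paper gives a short proof of that theorem. Two fixed indefinite quadratic forms yield an inequality that bounds a trajectory in terms of its initial stable component and its final unstable component. Existence of the manifold, convergence along it, and its $C^1$ smoothness all follow from this inequality. The proof uses neither moving coordinates nor integral equations, and it removes the hypothesis that the eigenvectors of the Hessians are continuous. Two examples show that, for objectives that are nonsmooth away from the saddle, the theorem has to be read as a statement about trajectories that stay near the saddle.
\end{abstract}

\section{Introduction}
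Consider $N$ agents who cooperate over a network to minimize
\begin{equation}\label{eq:f}
f(x):=\sum_{n=1}^N f_n(x),
\end{equation}
where agent $n$ knows only the summand $f_n:\R^d\to\R$. In \emph{distributed gradient flow} (DGF), each agent descends its own summand while being pulled toward its neighbors. If $f$ is nonconvex, the agents might end up agreeing on a saddle point. The stable-manifold theorem of Swenson, Murray, Poor, and Kar \cite[Theorems 5 and 18]{SMPK} says that a nondegenerate saddle can be approached only along a time-dependent $C^1$ manifold of positive codimension.\footnote{Numbers refer to the arXiv version of \cite{SMPK}. That paper also has a separate theorem on convergence to critical points, which is neither used nor reproved here.}

Three features keep this result from being a case of the classical stable-manifold theorem. The saddle is usually not an equilibrium, because only the sum of the gradients $\nabla f_n$ vanishes there. The pull toward consensus grows without bound relative to the descent term. Finally, the eigenspaces of the linearization rotate with time.

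The proof in \cite{SMPK} follows these moving objects. It constructs a curve of critical points of a penalized objective, recenters along the curve, passes to a moving eigenbasis, and determines the limits of the eigenvalues. It then solves one integral equation for the manifold and a second one for its derivative.

We replace these steps by a single estimate (Lemma~\ref{lem:estimate}), which is proved by differentiating two constant quadratic forms. The reason constant forms suffice is that the unstable directions of $f$ lie in the consensus subspace, where the consensus term vanishes. That term therefore contributes to the derivative of each form with a favorable sign. Once it is large, it absorbs both the coupling between stable and unstable directions and the nonzero gradient at the saddle.

\subsection{Setup and Main Results}
Let $G$ be the communication graph, and let $\Omega_n$ be the set of neighbors of agent $n$. The state $\vx_n(t)\in\R^d$ of agent $n$ evolves for $t\ge0$ by
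\begin{equation}\label{eq:dgf}
\dot\vx_n\in\beta_t\sum_{\ell\in\Omega_n}(\vx_\ell-\vx_n)-\alpha_t\,\partial f_n(\vx_n).
\end{equation}
Here $\partial f_n(x)$ is the Clarke generalized gradient, that is, the convex hull of all limits of gradients at points tending to $x$. It equals $\{\nabla f_n(x)\}$ if $f_n$ is $C^1$ near $x$. We write $\vx=(\vx_n)_{n=1}^N$, and $x^*$ denotes the saddle point under study.

\begin{assumption}\label{a:f}
Every $f_n$ is locally Lipschitz on $\R^d$ and is $C^2$ near $x^*$.
\end{assumption}

\begin{assumption}\label{a:G}
$G$ is a connected undirected graph.
\end{assumption}

\begin{assumption}\label{a:w}
The weights are positive and locally integrable, $\int_0^\infty\alpha_t\,dt=\infty$, and $\beta_t/\alpha_t\to\infty$.
\end{assumption}

Assumption~\ref{a:w} covers the weights used in \cite{SMPK}, which are of orders $t^{-\tau_\alpha}$ and $t^{-\tau_\beta}$ with $0\le\tau_\beta<\tau_\alpha\le1$. We do not assume continuity of eigenvectors \cite[Assumption A.8]{SMPK}.

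\begin{definition}
A \emph{saddle point} is a critical point that is not a local extremum. It is \emph{regular} if the Hessian there is invertible. Its \emph{index} is the number of negative eigenvalues of that Hessian.
\end{definition}

\begin{theorem}[Stable-Manifold Theorem for DGF]\label{thm:dgf}
Let Assumptions \ref{a:f}--\ref{a:w} hold, and let $x^*$ be a regular saddle point of $f$ of index $q$. Let $\calN\subset\R^{Nd}$ be any sufficiently small open ball centered at $\tilde x=(x^*,\dots,x^*)$. For $t_0\ge0$, let $\calS_{t_0}$ consist of the points $x_0\in\calN$ for which the solution of \eqref{eq:dgf} with $\vx(t_0)=x_0$ stays in $\calN$ and converges to $\tilde x$.
\begin{itemize}
\item[(i)] For every $t_0\geq 0$, $\calS_{t_0}$ is the graph of a $C^1$ function over an open subset of an $(Nd-q)$-dimensional subspace. It is nonempty for all large $t_0$.
\item[(ii)] A solution with arbitrary initial condition converges to $\tilde x$ if and only if $\vx(t)\in\calS_t$ for all large $t$.
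\item[(iii)] If the weights are continuous, then $\{(t,x):t>0,\ x\in\calS_t\}$ is a $C^1$ manifold of dimension $Nd-q+1$.
\end{itemize}
\end{theorem}

\begin{remark}[The Theorem Is Local]\label{rem:local}
The words ``stays in $\calN$'' do not appear in the statements in \cite{SMPK}. They are implicit in the proof given there, which identifies a convergent solution with the fixed point of a contraction on a small ball. They also cannot be omitted. Without them, Example~\ref{ex:open} contradicts \cite[Theorem 5]{SMPK}, and Example~\ref{ex:late} shows that a late initial time, as in \cite[Theorem 18]{SMPK}, is no substitute.
\end{remark}

For globally smooth objectives, no restriction on the trajectory is needed. The next result gives the measure-zero conclusion of \cite[Theorem 6]{SMPK} for convergence to $\tilde x$.

\begin{theorem}\label{thm:global}
In the setting of Theorem~\ref{thm:dgf}, let every $f_n$ be $C^2$ on $\R^d$. For each $t_0\ge0$, the initial states in $\R^{Nd}$ from which $\vx(t)\to\tilde x$ form an injectively immersed $C^1$ manifold of dimension $Nd-q$. This set has Lebesgue measure zero.
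\end{theorem}

\medskip
\noindent\textbf{Organization}. Sections \ref{sec:lit} and \ref{sec:notation} cover earlier work and notation. Section~\ref{sec:general} rewrites DGF as a penalized gradient flow. Section~\ref{sec:manifold} proves the stable-manifold theorem for such flows, deduces Theorems \ref{thm:dgf} and \ref{thm:global}, and gives the two examples. Section~\ref{sec:conclusions} concludes.

\subsection{Literature Review}\label{sec:lit}
The closest work is \cite{SMPK}, from which we take the theorem and the reduction in Section~\ref{sec:general}. An earlier version, without smoothness of the manifold, is \cite{Allerton}. The companion paper \cite{JMLR} applies the theorem to distributed stochastic gradient descent and retains a hypothesis on eigenvectors. We know of no proof for DGF other than the Lyapunov--Perron argument of these papers.

The autonomous theorem has short proofs, such as Irwin's by the implicit function theorem in a sequence space \cite{Irwin}. The nonautonomous Hadamard--Perron theorem \cite[Theorem 6.2.8]{KH} starts from a reference orbit with a hyperbolic splitting, and for DGF both would first have to be constructed. Recent results on saddle avoidance treat discrete-time methods with varying step sizes. Mu\c{s}at and Boumal \cite{MB} use graph transforms for maps that share a fixed point and an invariant splitting. Qiu, Ma, Milzarek, and Zhang \cite{Qiu} dispense with the common fixed point for stochastic recursions with a fixed mean field, using a change of variables and the Lyapunov--Perron method. Both papers obtain Lipschitz graphs rather than $C^1$ manifolds.

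The ingredients of our proof are classical. Indefinite quadratic forms are a standard tool for exponential dichotomies \cite{Coppel}. Zgliczy\'nski \cite{Z} combines them with a topological argument to prove the stable-manifold theorem, and Lagoda and Parasyuk \cite{LP} use a pair of auxiliary functions to find bounded solutions of nonautonomous systems. Prescribing the stable component at one end of a time interval and the unstable component at the other is Shilnikov's boundary value problem \cite{Shilnikov}. Two-sided bounds like \eqref{eq:two} are known in optimal control as turnpike estimates \cite{TZ}. The first step of Lemma~\ref{lem:estimate} is Finsler's lemma \cite{Finsler}, and proving smoothness through limits of secants is in the spirit of \cite[Section 6.2]{KH}. Our contribution is the observation that two constant forms give such a two-sided bound uniformly in the penalty, and that this bound suffices for the whole theorem. None of the results cited in this subsection is assumed below.

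\subsection{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B_r$ for the open ball of radius $r$ about $0$. Solutions are locally absolutely continuous, and differential relations are understood almost everywhere.

We use two textbook facts. The first is smooth dependence on initial data \cite[Chapter 1]{CL} for $\dot\vx=F(\vx)-\gamma_tQ\vx$, where $F$ is $C^1$, $Q$ is a matrix, and $\gamma$ is locally integrable.\footnote{The substitution $\vy=\exp(Q\int_0^t\gamma)\vx$ reduces this to the usual case of a right-hand side that is continuous in $t$.} The solution map from time $t_0$ to time $t$ is a $C^1$ diffeomorphism between open sets, and its derivative solves the linearized equation. It is a diffeomorphism of the whole space if $DF$ is bounded, and it is jointly $C^1$ in $(t,t_0,x)$ if $\gamma$ is continuous.

For the second, call a $C^1$ map $\Psi$ of a Euclidean space into itself \emph{expansive} if $\|\Psi(z)-\Psi(z')\|\ge c\|z-z'\|$ for some $c>0$ and all $z,z'$. An expansive map is a diffeomorphism of the whole space. Indeed, it is injective with invertible derivative, so its image is open by the inverse function theorem. The image is also closed, because the preimage of a Cauchy sequence is Cauchy.

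\section{Generalized Setup: Penalized Gradient Flow}\label{sec:general}
As in \cite{SMPK}, we regard consensus as a linear constraint enforced by a growing penalty.

\subsection{Subspace-Constrained Framework}
Given $h:\R^M\to\R$ and $Q\in\R^{M\times M}$, put $\calC:=\ker Q$, fix a point $x^*\in\calC$, and consider
\begin{equation}\label{eq:flow}
\dot\vx\in-\partial h(\vx)-\gamma_tQ\vx.
\end{equation}

\begin{newassumption}\label{b:h}
$h$ is locally Lipschitz on $\R^M$ and is $C^2$ near $x^*$.
\end{newassumption}

\begin{newassumption}\label{b:Q}
$Q$ is symmetric and positive semidefinite.
\end{newassumption}

\begin{newassumption}\label{b:g}
$\gamma$ is locally integrable on $[0,\infty)$, and $\gamma_t\to\infty$.
\end{newassumption}

\subsection{Time Change and DGF as a Special Case}\label{sec:special}
Under Assumption~\ref{a:w}, $\tau(t):=\int_0^t\alpha$ is an increasing bijection of $[0,\infty)$. Since $\alpha>0$, both $\tau$ and its inverse are locally absolutely continuous, and both are $C^1$ if $\alpha$ is continuous. In the time variable $\tau$, \eqref{eq:dgf} becomes \eqref{eq:flow} with $M=Nd$ and
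\[
h(x)=\sum_{n=1}^Nf_n(x_n),\qquad Q=L\otimes I_d,\qquad \gamma_{\tau(t)}=\frac{\beta_t}{\alpha_t},
\]
where $L$ is the Laplacian of $G$. The weight $\gamma$ is locally integrable because $\int_0^{\tau(t)}\gamma=\int_0^t\beta$. Since $G$ is connected, $\calC=\{(y,\dots,y):y\in\R^d\}$. Finally, $h(y,\dots,y)=f(y)$, so $\tilde x$ is a regular saddle point of $h|_\calC$ of index $q$.

\section{Stable-Manifold Theorem}\label{sec:manifold}
Theorems \ref{thm:dgf} and \ref{thm:global} are cases of the following result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{b:h}--\ref{b:g} hold, and let $x^*$ be a regular saddle point of $h|_\calC$ of index $q$. Let $\calN$ be any sufficiently small open ball centered at $x^*$. Let $\calS_{t_0}$ be the set of $x_0\in\calN$ for which the solution of \eqref{eq:flow} with $\vx(t_0)=x_0$ stays in $\calN$ and converges to $x^*$.
\begin{itemize}
\item[(i)] For every $t_0\ge0$, $\calS_{t_0}$ is a $C^1$ graph over an open subset of an $(M-q)$-dimensional subspace. For all large $t_0$ the subspace is the same, and the open subset contains a fixed ball.
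\item[(ii)] A solution converges to $x^*$ if and only if $\vx(t)\in\calS_t$ for all large $t$. Every solution that stays in $\calN$ converges to $x^*$.
\item[(iii)] If $\gamma$ is continuous, then $\calS:=\{(t,x):t>0,\ x\in\calS_t\}$ is a $C^1$ manifold of dimension $M-q+1$.
\item[(iv)] If $h$ is $C^2$ on $\R^M$, then the set $\calG_{t_0}$ of all initial states at time $t_0$ from which $\vx(t)\to x^*$ is an injectively immersed $C^1$ manifold of codimension $q$ and has measure zero. If $\gamma$ is also continuous, the same holds for $\{(t,x):t>0,\ x\in\calG_t\}$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
Lemma~\ref{lem:estimate} proves the estimate, and Lemma~\ref{lem:manifold} derives the manifold from it for a truncated equation. We then remove the truncation.

Since $Qx^*=0$, we may translate $x^*$ to $0$. Put $H:=\nabla^2h(0)$. The Hessian of $h|_\calC$ at $0$ is invertible, so $\calC$ is the orthogonal sum of its negative and positive spectral subspaces, which we call $E^u$ and $E^+$. Let $E^s$ be the orthogonal complement of $E^u$ in $\R^M$, and write
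\[
w=w^s+w^u,\qquad w^s\in E^s,\quad w^u\in E^u.
\]
Thus $\dim E^s=M-q$ and $Qw^u=0$. This splitting need not be invariant under $H$.

\begin{lemma}[Two-Sided Estimate]\label{lem:estimate}
There are $\e,T>0$, depending only on $H$, $Q$, and $\gamma$, with the following property. Let $T\le t_0\le t_1$ and $b\in\R^M$, and let $\vw$ be absolutely continuous on $[t_0,t_1]$ with
\begin{equation}\label{eq:ineq}
\|\dot\vw+H\vw+\gamma_tQ\vw+Qb\|\le\e\|\vw\|.
\end{equation}
Then, for all $t\in[t_0,t_1]$,
\begin{multline}\label{eq:two}
\|\vw(t)\|^2\le2e^{-\e(t-t_0)}\|\vw^s(t_0)\|^2\\
+2e^{-\e(t_1-t)}\|\vw^u(t_1)\|^2+\delta_b(t_0),
\end{multline}
where $\delta_b(t_0):=4\ip{b}{Qb}\big/\big(\e\inf_{t\ge t_0}\gamma_t\big)$.
\end{lemma}

\begin{proof}
Write $\|w\|^2=V_1(w)-V_2(w)$, where
\begin{align*}
V_1(w)&:=2\|w^u\|^2-\|w^s\|^2,\\
V_2(w)&:=\|w^u\|^2-2\|w^s\|^2.
\end{align*}
Each of these forms is $V(w)=\ip{Jw}{w}$, with $Jw=iw^u-jw^s$ and $\{i,j\}=\{1,2\}$. Note that $\|J\|\le2$ and $QJ=-jQ$.

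\smallskip
\noindent1. (\textit{Choose the Constants}) For $\lambda>0$, let
\[
K_\lambda(w):=-2\ip{Jw}{Hw}+\lambda\ip{w}{Qw}.
\]
If $0\ne w\in\calC$, then $w^s\in E^+$ and $\ip{w^u}{Hw^s}=0$, so
\[
K_\lambda(w)=-2i\ip{w^u}{Hw^u}+2j\ip{w^s}{Hw^s}>0.
\]
If $w\notin\calC$, then $K_\lambda(w)>0$ for large $\lambda$. The open sets $\{K_\lambda>0\}$ thus cover the unit sphere, and they increase with $\lambda$, so one of them contains the sphere. Since $\gamma_t\to\infty$, there are $\e,T>0$ such that $\gamma_t\ge1$ and $K_{\gamma_t}(w)\ge6\e\|w\|^2$ for all $t\ge T$, all $w$, and both choices of $J$.

\smallskip
\noindent2. (\textit{Differentiate}) Put $\delta:=\delta_b(t_0)$. Since $Q$ is positive semidefinite, $2\ip{w}{Qb}\ge-\gamma_t\ip{w}{Qw}-\ip{b}{Qb}/\gamma_t$. With \eqref{eq:ineq}, this gives for either form
\begin{align*}
\tfrac{d}{dt}V(\vw)&\ge-2\ip{J\vw}{H\vw}+2j\gamma_t\ip{\vw}{Q\vw}\\
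&\qquad+2j\ip{\vw}{Qb}-4\e\|\vw\|^2\\
&\ge K_{\gamma_t}(\vw)-4\e\|\vw\|^2-2\ip{b}{Qb}/\gamma_t\\
&\ge\e\big(|V(\vw)|-\delta/2\big).
\end{align*}
Hence $e^{-\e t}(V_1(\vw)-\delta/2)$ and $e^{\e t}(V_2(\vw)+\delta/2)$ are nondecreasing. Comparing the first with its value at $t_1$ and the second with its value at $t_0$, we get
\begin{align*}
V_1(\vw(t))&\le2e^{-\e(t_1-t)}\|\vw^u(t_1)\|^2+\delta/2,\\
-V_2(\vw(t))&\le2e^{-\e(t-t_0)}\|\vw^s(t_0)\|^2+\delta/2.
\end{align*}
The sum of these inequalities is \eqref{eq:two}.
\end{proof}

If $\vw$ is bounded and satisfies \eqref{eq:ineq} on $[t_0,\infty)$, then letting $t_1\to\infty$ gives
\begin{equation}\label{eq:one}
\|\vw(t)\|^2\le2e^{-\e(t-t_0)}\|\vw^s(t_0)\|^2+\delta_b(t_0).
\end{equation}
Note that $\delta_0\equiv0$, and that $\delta_b(t_0)\to0$ as $t_0\to\infty$ for every $b$.

We now truncate the nonlinearity. Since $0$ is a critical point of $h|_\calC$, the vector $\nabla h(0)$ lies in $\calC^\perp$, which is the range of $Q$. Write $\nabla h(0)=Qp$. Take a smooth function $\chi:\R^M\to[0,1]$ that equals $1$ on $B_1$ and has support in $B_2$. For small $r>0$, set
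\[
R(x):=\chi(x/r)\big(\nabla h(x)-Qp-Hx\big),
\]
extended by zero outside $B_{2r}$. Then $R$ is $C^1$ and $R(0)=0$. By the mean value inequality,
\[
\sup\|DR\|\le\big(1+2\sup\|\nabla\chi\|\big)\sup_{B_{2r}}\|\nabla^2h-H\|,
\]
which tends to $0$ with $r$. Take $r$ so small that $\sup\|DR\|\le\e$. On $\calN:=B_r$, the inclusion \eqref{eq:flow} coincides with
\begin{equation}\label{eq:trunc}
\dot\vx=-H\vx-\gamma_tQ\vx-Qp-R(\vx).
\end{equation}
Let $\phi_{t,t_0}:\R^M\to\R^M$ be the solution map of \eqref{eq:trunc}. Three kinds of curves satisfy \eqref{eq:ineq}:
\begin{itemize}
\item solutions of \eqref{eq:trunc}, with $b=p$;
\item differences of two solutions, with $b=0$;
\item solutions $t\mapsto D\phi_{t,t_0}(z)v$ of the linearized equation, with $b=0$.
\end{itemize}

\begin{lemma}[Bounded Solutions]\label{lem:manifold}
Let $t_0\ge T$. For each $a\in E^s$ there is exactly one point $z=\sigma_{t_0}(a)$ such that $z^s=a$ and $\phi_{t,t_0}(z)$ is bounded for $t\ge t_0$. This solution converges to $0$. The map $\sigma_{t_0}:E^s\to\R^M$ is $C^1$ and $\sqrt2$-Lipschitz.
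\end{lemma}

\begin{proof}
We abbreviate $\phi_t:=\phi_{t,t_0}$ and $\sigma:=\sigma_{t_0}$.

\smallskip
\noindent1. (\textit{Existence}) For $t_1>t_0$, let $\Psi(z):=z^s+\phi_{t_1}(z)^u$. Applying \eqref{eq:two} at $t=t_0$ to a difference of two solutions gives
\[
\|z-z'\|^2\le2\|\Psi(z)-\Psi(z')\|^2.
\]
So $\Psi$ is expansive, and there is a point $z_{t_1}$ with $\Psi(z_{t_1})=a$. This means that $z_{t_1}^s=a$ and $\phi_{t_1}(z_{t_1})^u=0$. Now \eqref{eq:two}, applied to the solution itself, gives
\[
\|\phi_t(z_{t_1})\|^2\le2\|a\|^2+\delta_p(t_0),\qquad t_0\le t\le t_1.
\]
In particular the points $z_{t_1}$ are bounded. Any limit point $z$ as $t_1\to\infty$ has $z^s=a$ and satisfies the same bound for all $t\ge t_0$.

\smallskip
\noindent2. (\textit{Uniqueness and Convergence}) Apply \eqref{eq:one} to the difference of two bounded solutions. This shows that $\sigma(a)$ is unique and that
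\begin{equation}\label{eq:lip}
\|\phi_t(\sigma(a))-\phi_t(\sigma(a'))\|\le\sqrt2\,\|a-a'\|,\qquad t\ge t_0.
\end{equation}
Next, apply \eqref{eq:one} to a bounded solution $\vx$, starting from any time $t'\ge t_0$. We obtain $\limsup_{t\to\infty}\|\vx(t)\|^2\le\delta_p(t')$, and letting $t'\to\infty$ gives $\vx(t)\to0$.

\smallskip
\noindent3. (\textit{Smoothness}) Fix $a,\xi\in E^s$. Take any $a_k\to a$ in $E^s$ and any nonzero reals $\theta_k\to0$, and put
\[
\vw_k(t):=\frac{\phi_t(\sigma(a_k+\theta_k\xi))-\phi_t(\sigma(a_k))}{\theta_k}.
\]
By \eqref{eq:lip}, $\|\vw_k(t)\|\le\sqrt2\|\xi\|$. Let $v$ be a limit point of the vectors $\vw_k(t_0)$. Since $\phi_t$ is $C^1$ and $\sigma$ is continuous, $\vw_k(t)\to D\phi_t(\sigma(a))v$ along the same subsequence, for each $t$. Thus
\[
v^s=\xi\quad\text{and}\quad\sup_{t\ge t_0}\|D\phi_t(\sigma(a))v\|<\infty.
\]
At most one vector $v$ has these two properties, by \eqref{eq:one} applied to the linearized solution that starts at the difference of two such vectors. Therefore the limit
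\[
v(a,\xi)=\lim_{(a',\theta)\to(a,0)}\frac{\sigma(a'+\theta\xi)-\sigma(a')}{\theta}
\]
exists for every $a$. Taking $a'=a$ shows that it is the derivative of $\sigma$ at $a$ in the direction $\xi$. Letting $\theta\to0$ first shows that $v(a',\xi)\to v(a,\xi)$ as $a'\to a$. So $\sigma$ has continuous partial derivatives.
\end{proof}

It remains to return to \eqref{eq:flow} and to include the times before $T$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:manifold}, the bounded solutions of \eqref{eq:trunc} on $[0,\infty)$ are exactly the curves
\[
\vy_a(t):=\phi_{t,T}(\sigma_T(a)),\qquad a\in E^s,
\]
and they all tend to $0$. Let $\calW_t:=\{\vy_a(t):a\in E^s\}$. For $t\ge T$ we have $\calW_t=\sigma_t(E^s)$, which is a $C^1$ graph over $E^s$.

\smallskip
\noindent1. (\textit{Early Times}) For $t\in[0,T]$, let $\Phi_t$ be the solution map from time $t$ to time $T$ of the linear equation $\dot\vw=-(H+\gamma_tQ)\vw$. The time $T$ does not depend on $r$, while $\sup\|DR\|\to0$ as $r\to0$. By Gronwall's inequality, for small $r$ we therefore have $\|\Phi_tD\phi_{t,T}(z)-I\|\le1/2$ for all $z\in\R^M$ and $t\in[0,T]$.

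Put $\Lambda z:=(\Phi_tz)^s$. Since $\sigma_T(a)^s=a$ and $\|D\sigma_T\|\le\sqrt2$, the derivative of $a\mapsto\Lambda\vy_a(t)$ is within $\sqrt2/2<1$ of the identity of $E^s$. This map is thus expansive. So the linear map $\Lambda$ restricts to a bijection $\calW_t\to E^s$ with a $C^1$ inverse. In other words, $\calW_t$ is a $C^1$ graph over $(\ker\Lambda)^\perp$, which has dimension $M-q$.

\smallskip
\noindent2. (\textit{Remove the Truncation}) Let $m(t,a):=\max_{t'\ge t}\|\vy_a(t')\|$. The maximum exists because $\vy_a(t')\to0$. The function $m$ is continuous in $t$. It is also Lipschitz in $a$, uniformly in $t$, by \eqref{eq:lip} on $[T,\infty)$ and Gronwall's inequality on $[0,T]$. Hence $m$ is jointly continuous.

A solution of \eqref{eq:flow} that stays in $\calN$ is a bounded solution of \eqref{eq:trunc}, so it converges to $0$. Conversely, a solution that converges to $0$ stays in $\calN$ from some time on. This proves (ii). Since \eqref{eq:flow} and \eqref{eq:trunc} coincide on $\calN$, we also have
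\[
\calS_t=\{\vy_a(t):m(t,a)<r\},
\]
which is a relatively open subset of the graph $\calW_t$. If $t\ge T$ is so large that $\delta_p(t)<r^2/2$, then \eqref{eq:one} shows that $\sigma_t(a)\in\calS_t$ whenever $\|a\|\le r/2$. This proves (i).

If $\gamma$ is continuous, then $(t,z)\mapsto(t,\phi_{t,T}(z))$ is a $C^1$ diffeomorphism of $(0,\infty)\times\R^M$. It carries the relatively open subset $\{(t,\sigma_T(a)):m(t,a)<r\}$ of $(0,\infty)\times\calW_T$ onto $\calS$. This proves (iii).

\smallskip
\noindent3. (\textit{Globally Smooth Objectives}) Let $h$ be $C^2$ on $\R^M$, and let $\psi_{t,t_0}$ be the solution map of \eqref{eq:flow}. By (ii), $\calG_{t_0}$ is the increasing union of the sets $\psi_{k,t_0}^{-1}(\calS_k)$ over integers $k>t_0$. Each of these is a $C^1$ submanifold of codimension $q$, and is therefore open in the next. The union is thus an injectively immersed $C^1$ manifold. It has measure zero, because $q\ge1$ at a regular saddle. For continuous $\gamma$, the same argument applies to the sets $\{(t,z):0<t<k,\ \psi_{k,t}(z)\in\calS_k\}$, which are preimages of $\calS_k$ under $C^1$ submersions. This proves (iv).
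\end{proof}

\subsection{Proof of Theorems \ref{thm:dgf} and \ref{thm:global}}
By Section~\ref{sec:special}, DGF in the time variable $\tau$ satisfies the hypotheses of Theorem~\ref{thm:main} at $\tilde x$, with $M=Nd$. The time change only relabels the sets $\calS_t$ and $\calG_t$. If the weights are continuous, then $\gamma$ is continuous and the time change is a $C^1$ diffeomorphism. Parts (i)--(iii) of Theorem~\ref{thm:main} therefore give Theorem~\ref{thm:dgf}, and part (iv) gives Theorem~\ref{thm:global}. \qed

\subsection{Examples: Necessity of the Local Formulation}
The examples below justify Remark~\ref{rem:local} and play no part in the proof. In both, $d=2$ and points of $\R^2$ are written $(s,u)$. The weights are $\alpha_t=1/(1+t)$ and $\beta_t=e^{-6}/8$. We work in the changed time, so that $\gamma_t=e^{t-6}/8$. The objectives are quadratic near the saddle $x^*=0$, so all hypotheses of \cite[Theorems 5 and 18]{SMPK} hold, including the one on eigenvectors.

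\begin{example}[A Saddle That Attracts a Neighborhood]\label{ex:open}
Take two agents joined by an edge, let $g(u):=\frac12|(u+1)^2-4|$, and set
\[
f_1(s,u)=\tfrac12s^2+g(u),\qquad f_2(s,u)=\tfrac12s^2+g(-u).
\]
Near the origin $f=3+s^2-u^2$, so the origin is a regular saddle of index $1$. Since $g(u)+u^2/2$ is convex, solutions are unique forward in time. The $s$-coordinates decouple and tend to $0$. The variables $v_1:=u_1$ and $v_2:=-u_2$ satisfy
\[
\dot v_n\in-\partial g(v_n)-\gamma_t(v_1+v_2),
\]
where $-\partial g(v)=\{1+v\}$ for $-3<v<1$ and $\partial g(1)=[-2,2]$.

Start at time $0$ with $|v_1|,|v_2|<1/2$. For $t\le6$ we have $\gamma_t\le1/8$, so each $v_n$ increases at rate at least $1/4$ until it reaches $1$, and then it rests there. Hence $v_1(6)=v_2(6)=1$. Both variables remain at $1$ until $\gamma_t=1$. From then on they share a value $v\in(0,1]$ that solves $\dot v=1-(2\gamma_t-1)v$, and this value tends to $0$.

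So every solution that starts near $\tilde x$ at time $0$ converges to $\tilde x$. The set of convergent initial states in any neighborhood of $\tilde x$ has interior points in $\R^4$, and it is not a three-dimensional manifold.
\end{example}

\begin{example}[Late Initial Times]\label{ex:late}
Let $Z$ be the union of the closed unit disc and the points $(1+1/k)(\cos k,\sin k)$, $k=1,2,\dots$. Give every agent the objective
\[
f_n(s,u)=\tfrac12(s^2-u^2)+2\operatorname{dist}\big((s,u),Z\big).
\]
Near an isolated point of $Z$, the gradient of the distance function takes every unit value. These isolated points accumulate at every point of the unit circle. At a point $(s,u)$ of the circle, $\partial f_n(s,u)$ therefore contains the closed disc of radius $2$ about $(s,-u)$, and hence the closed unit disc. It follows that the agents may move together along the circle at any speed up to $1$.

Start all agents, at any time, from one point of the open disc with $u\ne0$. They reach the circle in finite time. One solution then rests there forever. Another moves along the circle to $(1,0)$ and descends the $s$-axis to the saddle. So the initial condition does not determine whether a solution that leaves $\calN$ converges to $\tilde x$, however late and however close to $\tilde x$ it starts.
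\end{example}

\section{Conclusions}\label{sec:conclusions}
The stable-manifold theorem for DGF follows from the single estimate \eqref{eq:two}. Applied to solutions and their differences, the estimate gives the manifold and convergence along it. Applied to the linearized equation, it gives $C^1$ smoothness. The argument takes place in fixed coordinates, so it needs no regularity of the Hessian's eigenvectors and no differentiability of the weights.

\end{document}
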